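# Distributed Semi-supervised Learning with Heterogeneous Processors: The Minimax Threshold for Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data are known to enlarge the number of processors over which kernel ridge regression can be averaged. This paper determines, up to logarithmic factors, how many unlabeled data are needed by *any* method when the processors sample from different distributions. Each processor has its own $\beta$-Hölder regression function and its own unknown $\gamma$-Hölder input density, and the goal is to learn the mean regression function in $L^2$. For all $0<\gamma<\beta$ and every dimension, we find the number of inputs per processor above which the classical learning rate is attainable. Below it, that rate is impossible even with access to all raw data. We also find the minimax rate on a range of sample sizes that contains this threshold. In an explicit regime, every average of local estimators is polynomially suboptimal. Our estimator uses unlabeled data twice: within each processor to invert the design, and across processors to learn the principal directions in which the input densities vary. It needs one round of communication.

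**Keywords:** learning theory, distributed learning, semi-supervised learning, heterogeneous data, minimax lower bound, error decomposition

## 1. Introduction

Suppose that $m$ institutions each hold a small sample and wish to learn a regression function together. The $j$-th institution, or local processor, has a data set $D_j^*$ of $u$ inputs. Of these, $n$ carry labels and form the set $D_j$. The total number of labels is $N=mn$. Chang, Lin and Zhou (2017) proposed distributed semi-supervised kernel ridge regression (DSKRR), which can be written as

$$\frac1m\sum_{j=1}^m\big(L_{K,D_j^*}+\lambda I\big)^{-1}\Big(\frac1n\sum_{(x,y)\in D_j}yK_x\Big).\tag{1}$$

Here $L_{K,D_j^*}$ is the empirical integral operator of a kernel $K$, built from all $u$ local inputs. They proved that (1) attains the optimal rate under a restriction on $m$ that becomes weaker as unlabeled data are added.

It is natural to ask whether these unlabeled data are necessary, and how many are needed. If all processors sample from one distribution, the question concerns only the algorithm, since pooling the labeled data already gives the optimal rate. But the motivating application of Chang et al. is a large number of hospitals with few records each, and hospitals differ. If processor $j$ has input density $p_j$ and regression function $f_j$, then (1) aims at the mean regression function

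$$\bar f=\frac1m\sum_{j=1}^m f_j .$$

Pooled regression aims at $\sum_jp_jf_j/\sum_jp_j$, which confounds the effect of the input with the effect of the institution. The question is now statistical: *how large must $u$ be for any estimator to learn $\bar f$ as fast as one learns a single function from $N$ labels?*

We answer this question for Hölder classes. The difficulty is that a coarse feature of $f_j$ may be correlated, across processors, with fine features of $p_j$ that no single processor can resolve. An average of local estimators has to estimate this correlation separately for each fine feature. However, one coarse feature can be strongly correlated with many fine features only if those are correlated with each other, and such correlations can be learned without labels. A principal component analysis of the unlabeled data therefore shows where the labels are needed. We prove that this device is optimal by constructing two families of hard distributions, one for each way in which it can fail.

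## 2. Theoretical Assessments

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal X)$. Let $\|\cdot\|_{C^\alpha}$ be the usual Hölder norm, in which the derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$. Fix $0<\gamma<\beta$ and $L\ge2$. Denote by $\mathcal P$ the set of distributions on $\mathcal X\times[-1,1]$ whose input density $p$ and regression function $f$ satisfy

$$\tfrac12\le p\le2,\qquad \|p\|_{C^\gamma}\le L,\qquad \|f\|_{C^\beta}\le L .$$

Processor $j$ draws $u$ independent points from $\rho_j\in\mathcal P$ and sees the labels of the first $n$, where $1\le n\le u$. The processors are independent, and no relation among $\rho_1,\dots,\rho_m$ is assumed. The minimax risk is

$$\mathcal R=\inf_{\hat f}\ \sup_{\rho_1,\dots,\rho_m\in\mathcal P}E\|\hat f-\bar f\|^2,$$

where $\hat f$ is an arbitrary measurable function of $(D_1^*,\dots,D_m^*)$. Throughout, $c$, $C$ and $N_0$ are positive constants depending only on $\beta,\gamma,d,L$, and $N\ge N_0$.

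The results involve the effective dimension $\mathcal N=N^{d/(2\beta+d)}$ and three exponents $0<\theta_0\le\theta<\kappa<1$:

$$\theta_0=\frac{\beta-\gamma}{\beta+\gamma},\qquad \theta=1-\frac{2\gamma}{\max\{\beta+\gamma,\,2\beta-d\}},\qquad \kappa=1-\frac\gamma\beta .$$

Define

$$R_0=N^{-\frac{2\beta}{2\beta+d}},\qquad R_1=(Nu)^{-\frac{2\beta}{2\beta+d+d\theta}},\qquad R_2=(Nu)^{-\frac{2\beta}{2\beta+d+d\kappa}},$$

$$R_3=\begin{cases}(n/u)^{\frac{d}{4\beta+3d}}\,(Nu)^{-\frac{4\beta}{4\beta+3d}},&4\beta\ge d,\\[2pt] (mu^2)^{-\frac{2\beta}{4\gamma+d+d\kappa}},&4\beta<d,\end{cases}$$

and

$$\Psi=\max\big\{R_0,\ R_1,\ \min\{R_2,R_3\}\big\}.$$

The term $R_0$ is the classical rate for $N$ labels (Stone, 1982). Our main result is the following.

**Theorem 1** *For all $m$, $n$ and $u$,*

$$c\,\Psi\ \le\ \mathcal R\ \le\ C(\log N)^C\Big(\Psi+u^{-\frac{2\beta}{d\theta_0}}\Big).$$

*In particular, if $u\ge\mathcal N^{\theta_0}$, then $\mathcal R$ equals $\Psi$ up to logarithmic factors. The upper bound is attained in one round of communication, with the central processor receiving only sums of local statistics.*

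Since $R_1>R_0$ when $u<\mathcal N^{\theta_0}$, the theorem locates the threshold for the classical rate in every case.

**Corollary 2** *Let*

$$u_c=\max\big\{\mathcal N^{\theta},\ \min\{\mathcal N^{\kappa},u_3\}\big\},\qquad u_3=\begin{cases}\mathcal N\,m^{-\frac{d}{4\beta+d}},&4\beta\ge d,\\[2pt] \mathcal N^{\frac{4\gamma+d+d\kappa}{2d}}\,m^{-\frac12},&4\beta<d.\end{cases}$$

*If $u\ge u_c$, then $\mathcal R\le C(\log N)^CR_0$. If $u<u_c$, then $\mathcal R\ge c\,(u_c/u)^{c}R_0$.*

Thus, when $n$ is polynomially smaller than $u_c$, unlabeled data improve the minimax rate by a power of $N$.

We next compare with averaging. Let $\mathcal R_{\rm avg}$ be defined like $\mathcal R$, with the infimum restricted to estimators $\frac1m\sum_j\mathcal A_j(D_j^*)$. The local algorithms $\mathcal A_j$ are arbitrary, so this class contains (1) and all its locally debiased variants.

**Theorem 3** *We have*

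$$c\max\{R_0,R_2\}\ \le\ \mathcal R_{\rm avg}\ \le\ C(\log N)^C\Big(\max\{R_0,R_2\}+u^{-\frac{2\beta}{d\theta_0}}\Big).$$

*Moreover, there is a point $x\in\mathcal X$ at which every estimator, averaging or not, satisfies*

$$\sup_{\rho_1,\dots,\rho_m}E(\hat f(x)-\bar f(x))^2\ge c\max\{R_0,R_2\}.$$

For example, take $d=1$, $\beta=2$, $\gamma=1$ and $u\ge N^{1/15}$. Up to logarithmic factors,

$$\mathcal R= N^{-4/5}+(Nu)^{-3/4}+(n/u)^{1/11}(Nu)^{-8/11},\qquad \mathcal R_{\rm avg}= N^{-4/5}+(Nu)^{-8/11}.$$

The factor $(n/u)^{1/11}$ is a gain from unlabeled data that averaging cannot obtain. The example also shows that the integrated minimax risk can be polynomially smaller than the pointwise one. In ordinary Hölder regression the two have the same order.

Without additional unlabeled data, our results give the largest admissible number of processors.

**Corollary 4** *Let $u=n$ and*

$$\theta_*=\max\Big\{\theta,\ \kappa-\min\{1,4\beta/d\}\,(\kappa-\tfrac12)_+\Big\}.$$

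*The rate $R_0$ is attainable up to logarithmic factors if $m\le N\mathcal N^{-\theta_*}$. It is missed by a power of $N$ if $m\ge N^{1+\delta}\mathcal N^{-\theta_*}$ for a fixed $\delta>0$. For averaging estimators the same statements hold with $\kappa$ in place of $\theta_*$. Finally, $\theta_*<\kappa$ if and only if $\gamma<\beta/2$.*

For $d=1$, $\beta=1$ and $\gamma=1/3$, the limit is $N^{5/6}$ processors, while averaging stops at $N^{7/9}$.

## 3. Related Work and Discussion

The theory of distributed kernel methods mostly concerns identically distributed processors. Zhang et al. (2015) proved optimal rates for averaged kernel ridge regression. Chang et al. (2017) introduced the use of unlabeled data; with regularity $r$ and capacity $s$, their condition requires $u\ge N^{(1+s)/(2r+s)}$. Larger numbers of processors were later obtained by sharper analysis (Lin and Cevher, 2020; Li et al., 2019) and by additional communication (Lin et al., 2020; Meng et al., 2026). For univariate smoothing splines, Liu et al. (2018) showed that $n\gg\mathcal N\log N$ suffices, and Shang and Cheng (2017) showed that the order $\mathcal N$ cannot be improved for that algorithm. These results concern particular algorithms. Corollary 2 concerns all estimators and allows the processors to differ. Its threshold lies polynomially below $\mathcal N$ because the input densities are assumed to have some smoothness.

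Estimating $\bar f$ is also a problem of functional data analysis, with one curve per processor. Cai and Yuan (2011) found the minimax rate when the design is independent of the curves; see Patilea and Saidi (2026) for recent work with an unknown common design density. Informative designs have been treated through models for the observation times (Weaver et al., 2023), and related difficulties arise for panels with correlated random coefficients (Graham and Powell, 2012). Here the dependence between $p_j$ and $f_j$ is unrestricted.

In causal language, $\bar f$ is a dose-response curve and the processor is a discrete confounder. The closest minimax result we know is that of Zeng et al. (2024), who treat a binary treatment and many strata. Bonvini and Kennedy (2022) give upper bounds for a continuous treatment under smoothness in the confounders, which has no analogue here. To our knowledge, neither the rate $\Psi$ nor the threshold $u_c$ has appeared before.

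Several of our tools are borrowed.

- The pilot estimator is (1) with a projection kernel. Its inverse is replaced by a Neumann series with independent factors, as in Agarwal et al. (2017).
- Bias correction by truncated multiresolution products follows Robins et al. (2008). Lower bounds from correlated perturbations of two unknown functions follow Robins et al. (2009).
- Learning a subspace from many small tasks by split-sample cross products is used by Kong et al. (2020). Truncation of heavy-tailed random matrices is studied by Minsker (2018).
- The term $R_3$ reflects the spectral detection threshold of Baik et al. (2005). The bounded product in our first hard family goes back to Salem and Zygmund (1947).

The new steps are the reduction of the problem to one bilinear term, the regularization of that term by label-free principal components, and the matching two-scale lower bounds.

The results have three limits. The upper bounds contain logarithmic factors. The estimator uses knowledge of $\beta$, $\gamma$ and $L$. When $u$ is polynomially below $\mathcal N^{\theta_0}$, we prove that the classical rate is impossible but do not in general determine the exact rate. The case $\gamma\ge\beta$ needs no separate treatment: since $u_c\le\mathcal N^\kappa$, applying Corollary 2 with a density exponent close to $\beta$ shows that $u\ge N^\delta$ suffices for any fixed $\delta>0$.

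## 4. Error Decomposition

We write $a\lesssim b$ for $a\le C(\log N)^Cb$. A bar denotes the mean over processors, and the index $j$ is omitted when we discuss one processor. For a cube $A$, put $\|v\|_A^2=|A|^{-1}\int_Av^2$, with inner product $\langle\cdot,\cdot\rangle_A$.

Cubes of level $l$ are the dyadic cubes of side $2^{-l}$. Let $P_l$ and $Q_l$ be the orthogonal projections onto the functions that are polynomials on each such cube, of total degree at most $\lceil\beta\rceil$ and $2\lceil\beta\rceil$ respectively. Their kernels are bounded by $C2^{dl}$ and vanish unless both arguments lie in the same cube. By Taylor's theorem, for $\alpha\le\beta$,

$$\|\phi-P_l\phi\|_\infty+\|\phi-Q_l\phi\|_\infty\le C2^{-\alpha l}\|\phi\|_{C^\alpha}.\tag{2}$$

Fix a target accuracy $\varepsilon$ with $\varepsilon^2\ge\max\{R_0,u^{-2\beta/(d\theta_0)}\}$. Let $\bar\nu$ be the largest integer with $2^{d\bar\nu}\le u/\log^2N$. Let $T$ be the largest integer with $2^{-\beta T}\ge\varepsilon$ and $\theta_0T\le\bar\nu$. By maximality, $2^{-\beta T}\lesssim\varepsilon$. If $T\le0$, the zero estimator therefore has risk $\lesssim\varepsilon^2$. So assume $T\ge1$ and put $\nu=\min\{\bar\nu,T\}$. Then

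$$\varepsilon\le2^{-\beta T}\lesssim\varepsilon,\qquad 2^{dT}\le\mathcal N\le N\varepsilon^2,\qquad \theta_0T\le\nu\le T.\tag{3}$$

Each processor reserves a fold $F_0$ of $\lceil n/2\rceil$ labeled points. It divides its other inputs into $O(\log N)$ folds of size at least $cu/\log N$ and ignores their labels. A *fresh* fold is one not used before.

On the range of $P_\nu$ define

$$Gv=P_\nu(pv),\qquad G_Fv=\frac1{|F|}\sum_{x\in F}v(x)P_\nu(\cdot,x),$$

so that $EG_F=G$. Choose $k_0=O(\log N)$ with $(3/4)^{k_0}\le2^{-\beta\nu}$. Using fresh folds $F_1,F_2,\dots$ at each application, put

$$\mathcal Sv=\frac12\sum_{k=0}^{k_0-1}v_k,\qquad v_0=v,\qquad v_k=v_{k-1}-\tfrac12G_{F_k}v_{k-1}.$$

This is a nearly unbiased estimate of $G^{-1}v$. The pilot estimators of $f$ and $1/p$ are

$$\tilde f=\mathcal S\Big(\frac1{|F_0|}\sum_{(x,y)\in F_0}yP_\nu(\cdot,x)\Big),\qquad \hat w=\mathcal S1 .$$

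Their biases are described by the deterministic functions

$$g=f-E\tilde f,\qquad w=E\hat w,\qquad \xi=wp-1,\qquad q=wpg=(1+\xi)g .$$

Let $\Delta_\nu=P_\nu$ and $\Delta_l=P_l-P_{l-1}$ for $l>\nu$, and define $\Delta_l'$ in the same way from $Q_l$. The components $\xi_l=\Delta_l'\xi$ and $q_l=\Delta_lq$ are estimated by

$$\hat\xi_l=\frac1{|F|}\sum_{x\in F}\hat w(x)\Delta_l'(\cdot,x)-\Delta_l'1,$$

$$\hat q_l=\frac1{|F_0|}\sum_{(x,y)\in F_0}\hat w(x)\,y\,\Delta_l(\cdot,x)-\frac1{|F|}\sum_{x\in F}\hat w(x)\tilde f(x)\Delta_l(\cdot,x).$$

Put $k_1=\lceil\beta/(\gamma\theta_0)\rceil$. We form one family $(\hat q_l)_l$ and $k_1+2$ families $(\hat\xi_l^{(1)})_l,(\hat\xi_l^{(2)})_l,\dots$. Each family uses a fresh fold $F$ and a fresh copy of $\hat w$, so the families are independent.

**Proposition 5** *Let $b_l=\max\{2^{-\beta l},2^{-\beta\nu-\gamma l}\}$. The following hold for all $x\in\mathcal X$ and $l\ge\nu$.*

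*(a) $\|g\|_\infty\le C2^{-\beta\nu}$, $\|\xi\|_\infty\le C2^{-\gamma\nu}$, $\operatorname{Var}\tilde f(x)\lesssim2^{d\nu}/n$ and $E\hat w(x)^2\lesssim1$.*

*(b) $\|\xi-Q_l\xi\|_\infty+\|\xi_l\|_\infty\le C2^{-\gamma l}$ and $\|q-P_lq\|_\infty+\|q_l\|_\infty\le Cb_l$.*

*(c) $E\hat\xi_l=\xi_l$ and $E\hat q_l=q_l$. If $\nu<T$, then $E\hat\xi_l(x)^2\lesssim2^{dl}/u$ and $E\hat q_l(x)^2\lesssim2^{dl}/n$.*

**Proof** (a) All operators act separately on each cube $A$ of level $\nu$. For polynomials of bounded degree, $\|\cdot\|_A$ is equivalent to the supremum norm on $A$. The operator $G$ is self-adjoint with spectrum in $[1/2,2]$, so $\|I-G/2\|\le3/4$. By independence,

$$E\mathcal S=\big(I-(I-G/2)^{k_0}\big)G^{-1}.$$

Also $G^{-1}P_\nu(p\phi)=P_\nu\phi+G^{-1}P_\nu\big(p(\phi-P_\nu\phi)\big)$. With (2), this gives

$$\|(E\mathcal S)P_\nu(p\phi)-\phi\|_\infty\le C2^{-\alpha\nu}\|\phi\|_{C^\alpha},\qquad\alpha\le\beta.$$

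The choices $\phi=f$ and $\phi=1/p$ bound $g$, $w-1/p$ and $\xi$.

For fixed $v$, the kernel bound gives $E\|(G_F-G)v\|_A^2\le\delta\|v\|_A^2$, where $\delta=C2^{d\nu}u^{-1}\log N\le1/4$. Write $\operatorname{Var}_Av=E\|v-Ev\|_A^2$. Conditioning on $v_{k-1}$ yields

$$E\|v_k\|_A^2\le E\|v_{k-1}\|_A^2,\qquad \operatorname{Var}_Av_k\le\operatorname{Var}_Av_{k-1}+\delta E\|v_{k-1}\|_A^2 .$$

For $v_0=1$, the first inequality bounds $E\hat w(x)^2$. For the starting point of $\tilde f$ we have $\operatorname{Var}_Av_0\le C2^{d\nu}/n$ and $\|Ev_0\|_A\le C$. Since $\delta\lesssim2^{d\nu}/n$ and $k_0\lesssim1$, the variance bound follows.

(b) Let $\|\cdot\|_{\alpha,A}$ be the $C^\alpha$ norm after rescaling $A$ to the unit cube. On $A$, the function $g$ is a Taylor remainder of $f$ plus a polynomial of bounded degree. The remainder has $\|\cdot\|_{\beta,A}$ norm at most $C2^{-\beta\nu}$. By (a) and equivalence of norms, so does the polynomial. Hence $\|g\|_{\beta,A}\le C2^{-\beta\nu}$. The same argument gives $\|w-1/p\|_{\gamma,A}\le C2^{-\gamma\nu}$. Since $C^\gamma$ is an algebra,

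$$\|\xi\|_{\gamma,A}\le C2^{-\gamma\nu},\qquad\|\xi g\|_{\gamma,A}\le C2^{-(\beta+\gamma)\nu}.$$

Now apply (2) on the rescaled cube, at level $l-\nu$, to $\xi$ and to both terms of $q=g+\xi g$. The bounds on the components follow by subtraction, and from (a) when $l=\nu$.

(c) Unbiasedness follows from independence. For a random function $\phi$ independent of $F$, the kernel bound gives

$$E\Big(\frac1{|F|}\sum_{x'\in F}\phi(x')\Delta_l(x,x')\Big)^2\le C\Big(1+\frac{2^{dl}}{|F|}\Big)\sup_{x'}E\phi(x')^2 .$$

The same holds for $\Delta_l'$, and with bounded labels inserted. If $\nu<T$, then $n\le u\lesssim2^{d\nu}\le u$. It remains to use $E\hat w(x)^2\lesssim1$ and $E(\hat w(x)\tilde f(x))^2\lesssim u/n$. ■

If $\nu=T$, then part (a) and (3) show that the average of the pilots has risk $\lesssim\varepsilon^2$. For the rest of this section we assume $\nu<T$.

We remove the remaining bias by expanding $g=q-\xi q+\xi^2q-\cdots$. An *index* is a tuple $\tau=(l;i_1,\dots,i_k)$ with $0\le k<k_1$ and all entries between $\nu$ and $\lceil\beta T/\gamma\rceil$. Write $|\tau|=i_1+\dots+i_k$ and

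$$z_\tau=\overline{q_l\,\xi_{i_1}\cdots\xi_{i_k}},\qquad \tilde z_\tau=\overline{\hat q_l\,\hat\xi^{(1)}_{i_1}\cdots\hat\xi^{(k)}_{i_k}} .$$

Indices are of three kinds.

- An index is *negligible* if $b_l2^{-\gamma|\tau|}\le2^{-\beta T}$, or if $k=0$ and $l>T$, or if $k=1$ and $i_1>\max\{l,T\}$. We set $\hat z_\tau=0$.
- Any other index is *regular* if $l+|\tau|-k\nu\le T$. We set $\hat z_\tau=\tilde z_\tau$.
- The remaining indices are *critical*. Their estimates $\hat z_\tau$ are chosen below.

The final estimator is

$$\hat f=\overline{\tilde f}+\sum_\tau(-1)^kP_T\hat z_\tau .\tag{4}$$

**Proposition 6** *The estimator (4) satisfies*

$$E\|\hat f-\bar f\|^2\lesssim2^{-2\beta T}+\frac{2^{dT}}N+\max_{\tau\ \mathrm{critical}}E\|\hat z_\tau-z_\tau\|^2 .\tag{5}$$

*Every critical index has the form $(l;i)$ with $l<i\le T$, $b_l=2^{-\beta l}$ and $\beta l+\gamma i<\beta T$.*

The first two terms of (5) are an approximation error and a sample error, and both are $\lesssim\varepsilon^2$ by (3). We call the third the *confounding error*. By the second assertion, it involves only products of one coarse component of the regression residual with one fine component of the density.

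**Proof** We have

$$g=\sum_{k<k_1}(-\xi)^kq+(-\xi)^{k_1}g .$$

The last term is bounded by $C2^{-\beta T}$, because $k_1\gamma\nu\ge\beta T$. By Proposition 5(b), truncating $\xi$ and $q$ at level $\lceil\beta T/\gamma\rceil$ causes an error of the same order. So does replacing $g$ by $P_Tg$, since $g-P_Tg=f-P_Tf$. Hence

$$\Big\|\bar f-\overline{E\tilde f}-\sum_\tau(-1)^kP_Tz_\tau\Big\|\le C2^{-\beta T}.$$

The number of indices is $\lesssim1$, so we may treat them one at a time. The average of the pilots has variance $\lesssim2^{d\nu}/N$.

For a negligible index of the first type, $\|z_\tau\|\le C2^{-\beta T}$. For the other two types, $P_Tz_\tau=0$. This is clear for $k=0$. For $k=1$ and $v$ in the range of $P_T$, the product $vq_l$ lies in the range of $Q_{i_1-1}$, which is orthogonal to $\xi_{i_1}$.

For every index, independence and Proposition 5(c) give

$$E\|\tilde z_\tau-z_\tau\|^2\lesssim\frac{2^{d(l+|\tau|)}}{Nu^k}.\tag{6}$$

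As $u\ge2^{d\nu}$, this is $\lesssim2^{dT}/N$ for regular indices. This proves (5).

Now let $\tau$ be critical, so that $k\ge1$. The inequality $\theta_0T\le\nu$ is equivalent to

$$\beta(T-\nu)\le\gamma(T+\nu).\tag{7}$$

Suppose $b_l=2^{-\beta\nu-\gamma l}$. Since $\tau$ is not negligible, $\gamma(l+|\tau|)<\beta(T-\nu)$. Then (7) gives $l+|\tau|<T+\nu$, so $\tau$ would be regular. Therefore $b_l=2^{-\beta l}$ and $\beta l+\gamma|\tau|<\beta T$.

Since $l\ge\nu$ and $\beta>\gamma$, we obtain $\gamma(l-\nu+|\tau|)<\beta(T-\nu)$. By (7), $l+|\tau|<T+2\nu$, which forces $k=1$. If $i_1\le l$, then

$$\tfrac12(\beta+\gamma)(l+i_1)\le\beta l+\gamma i_1<\beta T .$$

This gives $l+i_1<(1+\theta_0)T\le T+\nu$, so $\tau$ would again be regular. Thus $i_1>l$. Finally, $i_1\le T$ because $\tau$ is not negligible. ■

To bound the confounding error, define for $h,H>0$

$$V(h,H)=\frac1{Nu(hH)^d},\qquad B(h,H)=\frac{H^{2\beta}}{u\sqrt{m(hH)^d}},\qquad W(h,H)=\frac{h^{2\gamma}H^{2\beta-2d}}{Nu}.$$

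**Proposition 7** *Let $\tau=(l;i)$ be critical, and put $h=2^{-i}$ and $H=2^{-l}$. The plain average satisfies $E\|\tilde z_\tau-z_\tau\|^2\lesssim V(h,H)$. There is also an estimate $\check z_\tau$, computed from sums of local statistics, such that*

$$E\|\check z_\tau-z_\tau\|^2\lesssim\varepsilon^2+B(h,H)+\varepsilon^{-2}W(h,H).\tag{8}$$

**Proof** The first assertion is (6). For the second, it suffices to prove the bound in the norm $\|\cdot\|_A$ on each cube $A$ of level $l$.

Expand $q_l$ and $\hat q_l$ on $A$ in an orthonormal basis of polynomials. This basis has a bounded number of uniformly bounded elements, so we may treat one coefficient at a time. Let $\eta_j$ and $\hat\eta_j$ be that coefficient for processor $j$. Then

$$|\eta_j|\le CH^\beta,\qquad E\hat\eta_j=\eta_j,\qquad E\hat\eta_j^2\lesssim(nH^d)^{-1}.$$

Let $\mathcal H$ be the range of $Q_i$ restricted to $A$, with norm $\|\cdot\|_A$. Its dimension is at most $CN$. Let $s_j\in\mathcal H$ be the restriction of $\xi_i$ for processor $j$. Let $\hat s_j,\hat s_j',\hat s_j''$ be the restrictions of $\hat\xi_i^{(1)},\hat\xi_i^{(2)},\hat\xi_i^{(3)}$. We must estimate $z$, where

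$$z=\frac1m\sum_j\eta_js_j,\qquad\text{and we put}\qquad\tilde z=\frac1m\sum_j\hat\eta_j\hat s_j,\qquad\Sigma=\frac1m\sum_js_j\otimes s_j .$$

Note that $\operatorname{Tr}\Sigma\le Ch^{2\gamma}$.

*Moments.* Proposition 5(c) gives $E\|\hat s_j\|_A^2\lesssim(uh^d)^{-1}$. Let $v\in\mathcal H$ be a unit vector, extended by zero. Since $i>l\ge\nu$, we have $\Delta_i'1=0$. Moreover, $\Delta_i'v$ is supported in $A$ and $\|\Delta_i'v\|_A\le1$. Therefore

$$\langle\hat s_j,v\rangle_A=\frac1{H^d|F|}\sum_{x\in F}\hat w(x)(\Delta_i'v)(x),\qquad E\langle\hat s_j,v\rangle_A^2\lesssim1+\frac1{uH^d}\lesssim\frac1{uH^d}.\tag{9}$$

The last step uses $uH^d\le u2^{-d\nu}\lesssim1$. We can thus fix a known number $\varsigma\lesssim u^{-1}(hH)^{-d/2}$ such that, for all $j$,

$$E\|\hat s_j\|_A^2\cdot\|E\,\hat s_j\otimes\hat s_j\|_{\rm op}\le\varsigma^2 .$$

*Estimating $\Sigma$ without labels.* Put

$$X_j=(\hat s_j'\otimes\hat s_j'')\,\mathbf 1\big\{\|\hat s_j'\|_A\|\hat s_j''\|_A\le\varsigma\sqrt m\big\},$$

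and let $\hat\Sigma$ be the symmetric part of $m^{-1}\sum_jX_j$. For unit vectors $v,v'$, independence and the Cauchy–Schwarz inequality give

$$\big|\langle v,(EX_j-s_j\otimes s_j)v'\rangle_A\big|\le\frac{E\big[|\langle v,\hat s_j'\rangle_A|\,\|\hat s_j'\|_A\big]\;E\big[|\langle v',\hat s_j''\rangle_A|\,\|\hat s_j''\|_A\big]}{\varsigma\sqrt m}\le\frac{\varsigma}{\sqrt m}.$$

Also, $EX_jX_j^*$ and $EX_j^*X_j$ have norm at most $\varsigma^2$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Y_j$ be independent centered $r\times r$ matrices of norm at most $M$, such that $\sum_j EY_jY_j^*$ and $\sum_j EY_j^*Y_j$ have norm at most $\upsilon$. Then

$$P\Big(\big\|\textstyle\sum_jY_j\big\|_{\rm op}\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2\upsilon+2Mt/3}\Big).$$

Take $Y_j=X_j-EX_j$, $M=2\varsigma\sqrt m$, $\upsilon=m\varsigma^2$ and $t=C\varsigma\sqrt m\log N$. With probability at least $1-N^{-2}$,

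$$\|\hat\Sigma-\Sigma\|_{\rm op}\le\lambda:=\frac{C\varsigma\log N}{\sqrt m}+\frac{\varepsilon^2}{H^{2\beta}}.\tag{10}$$

*Projection.* Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue greater than $2\lambda$. We estimate $z$ by $\Pi\tilde z$. Suppose that (10) holds. Every unit vector $v$ in the kernel of $\Pi$ satisfies

$$\langle v,z\rangle_A^2\le\Big(\frac1m\sum_j\eta_j^2\Big)\langle v,\Sigma v\rangle_A\le CH^{2\beta}\lambda .$$

Hence $\|z-\Pi z\|_A^2\lesssim\varepsilon^2+B(h,H)$. Every unit vector in the range of $\Pi$ satisfies $\langle v,\Sigma v\rangle_A\ge\lambda$, so

$$\operatorname{rank}\Pi\le\operatorname{Tr}\Sigma/\lambda\le Ch^{2\gamma}H^{2\beta}\varepsilon^{-2}.$$

The projection $\Pi$ is independent of $\tilde z$. By (9),

$$E\big[\|\Pi(\tilde z-z)\|_A^2\,\big|\,\Pi\big]\lesssim\frac1m\cdot\frac1{nH^d}\cdot\frac{\operatorname{rank}\Pi}{uH^d}\lesssim\varepsilon^{-2}W(h,H).$$

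If (10) fails, the conditional error is at most $\|z\|_A^2+E\|\tilde z-z\|_A^2\lesssim1+V(h,H)\lesssim N$. That event contributes $\lesssim N^{-1}\le\varepsilon^2$. This proves (8). ■

## 5. Proofs

We first relate $V$ and $B$ to the rates of Section 2. For $0<\varepsilon<1$, put $h_\varepsilon=\varepsilon^{1/\beta}$ and

$$H_\varepsilon=\begin{cases}(Nu\,\varepsilon^2h_\varepsilon^d)^{-1/d},&4\beta\ge d,\\ h_\varepsilon^\kappa,&4\beta<d.\end{cases}$$

In the first case, $V(h_\varepsilon,H_\varepsilon)=\varepsilon^2$. Substitution gives

$$\frac{V(h_\varepsilon,h_\varepsilon^\theta)}{\varepsilon^2}=\Big(\frac{R_1}{\varepsilon^2}\Big)^{\frac{2\beta+d+d\theta}{2\beta}},\quad\frac{V(h_\varepsilon,h_\varepsilon^\kappa)}{\varepsilon^2}=\Big(\frac{R_2}{\varepsilon^2}\Big)^{\frac{2\beta+d+d\kappa}{2\beta}},\quad\frac{B(h_\varepsilon,H_\varepsilon)}{\varepsilon^2}=\Big(\frac{R_3}{\varepsilon^2}\Big)^{\omega},\tag{11}$$

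where $\omega=(4\beta+3d)/(2d)$ if $4\beta\ge d$, and $\omega=(4\gamma+d+d\kappa)/(4\beta)$ otherwise.

The first lemma shows that the projected estimate succeeds whenever the plain average fails.

**Lemma 8** *Let $\Psi\le\varepsilon^2<1$, $h_\varepsilon\le h\le H\le1$ and $h^\gamma H^\beta\ge\varepsilon$. If $V(h,H)>\varepsilon^2$, then*

$$\varepsilon^2<R_2,\qquad B(h,H)\le\varepsilon^2,\qquad W(h,H)\le\varepsilon^4 .$$

**Proof** Put $H'=hH/h_\varepsilon\ge H$. Then $V(h_\varepsilon,H')=V(h,H)$ and $B(h_\varepsilon,H')\ge B(h,H)$. Also $h_\varepsilon^\gamma H'^\beta\ge h^\gamma H^\beta\ge\varepsilon$, so $H'\ge h_\varepsilon^\kappa$. It follows that $V(h_\varepsilon,h_\varepsilon^\kappa)>\varepsilon^2$, which means $\varepsilon^2<R_2$. Since $\varepsilon^2\ge\Psi$, we must have $\varepsilon^2\ge R_3$.

The quantity $B(h_\varepsilon,H')$ is proportional to $H'^{\,2\beta-d/2}$. We have $H'<H_\varepsilon$ if $4\beta\ge d$, and $H'\ge H_\varepsilon$ otherwise. In both cases, (11) gives $B(h_\varepsilon,H')\le B(h_\varepsilon,H_\varepsilon)\le\varepsilon^2$.

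For the last bound, write $h=h_\varepsilon^t$ and $H=h_\varepsilon^s$, with $0\le s\le t\le1$ and $\beta s+\gamma t\le\beta$. From $\varepsilon^2\ge R_1$ we get $(Nu)^{-1}\le\varepsilon^2h_\varepsilon^{d(1+\theta)}$. Hence $V(h,H)>\varepsilon^2$ implies $s+t>1+\theta$, and

$$W(h,H)\le\varepsilon^2h_\varepsilon^{\Lambda},\qquad\Lambda=2\gamma t+2(\beta-d)s+d(1+\theta).$$

It suffices to show $\Lambda\ge2\beta$. If $\beta\ge\gamma+d$, then

$$\Lambda=2(\beta-d)(s+t)-2(\beta-d-\gamma)t+d(1+\theta)\ge(2\beta-d)\theta+2\gamma+d=2\beta .$$

If $\beta<\gamma+d$, put $s_0=\beta/(\beta+\gamma)$. Then $1+\theta=2s_0$ and $s\le s_0$, so

$$\Lambda=2\gamma(s+t)-2(\gamma+d-\beta)s+2ds_0\ge2(\beta+\gamma)s_0=2\beta .\qquad■$$

The second lemma underlies the lower bounds. It says that a sign multiplied by a hidden random sign can be detected only through pairs of observations. Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex, and it is subadditive over products.

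**Lemma 9** *Let $P$ be the law of $u$ independent observations. Let $U_t$ and $U_t'$ be centered functions of the $t$-th observation, bounded by $1/8$. Suppose they vanish outside an event $E_t$ determined by that observation, where $\sum_tP(E_t)\le1$. For $\sigma=\pm1$, let $P_\sigma$ have density*

$$\ell_\sigma=\frac12\sum_{\zeta=\pm1}\prod_{t=1}^u\big(1+\zeta(U_t+\sigma U_t')\big)$$

*with respect to $P$. Then*

$$\mathsf H^2(P_+,P_-)\le C\Big(\sum_tE_PU_t^2\Big)\Big(\sum_tE_PU_t'^2\Big).$$

**Proof** Let $Z$ be the number of events $E_t$ that occur. Expand the product. A monomial survives in $\ell_+-\ell_-$ only if it has an odd number of factors $U'$ and an odd number of factors $U$. Thus

$$|\ell_+-\ell_-|\le2(5/4)^Z\sum_{t\ne t'}|U_tU_{t'}'|,\qquad\ell_\pm\ge(3/4)^Z .$$

The sum has at most $Z^2\le4^Z$ nonzero terms. By the Cauchy–Schwarz inequality,

$$\big(\sqrt{\ell_+}-\sqrt{\ell_-}\big)^2\le9^Z\sum_{t\ne t'}U_t^2U_{t'}'^2 .$$

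By independence, $E_P[9^ZU_t^2U_{t'}'^2]\le81e^8\,E_PU_t^2\,E_PU_{t'}'^2$. Summing proves the lemma. ■

**Proof of Theorem 1** *Upper bound.* Take $\varepsilon^2=\Psi+u^{-2\beta/(d\theta_0)}$. The cases $T\le0$ and $\nu=T$ were settled in Section 4. Otherwise, by Proposition 6 and (3), the scales of a critical index satisfy $h_\varepsilon\le h\le H\le1$ and $h^\gamma H^\beta\ge\varepsilon$. Set $\hat z_\tau=\tilde z_\tau$ if $V(h,H)\le\varepsilon^2$, and $\hat z_\tau=\check z_\tau$ otherwise. By Proposition 7 and Lemma 8, the confounding error is $\lesssim\varepsilon^2$. The bound follows from (5).

The central processor uses only sums over $j$ of the pilots, the local products and the matrices $X_j$. If $u\ge\mathcal N^{\theta_0}$, then $u^{-2\beta/(d\theta_0)}\le R_0\le\Psi$, so the extra term can be dropped.

*Lower bound: preliminaries.* We use labels in $\{-1,1\}$, so a labeled point has density $p(x)(1+yf(x))/2$. Fix a smooth function $\phi$ supported inside the unit cube, with $|\phi|\le1$, $\int\phi=0$, and $|\phi|=1$ on a set of measure at least $3/4$. Write $\phi_I$ for its rescaling to a cube $I$. Let $c_0>0$ be a small constant.

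We use Assouad's lemma in the following form (see Tsybakov, 2009, Section 2.7). Suppose the laws $\mathbb P_\sigma$, indexed by sign vectors, satisfy $\mathsf H^2\le1/4$ whenever their indices differ in one coordinate. If the functions $\chi_I$ have disjoint supports and $\mu\in\mathbb R$, then every estimator satisfies

$$\max_\sigma E_\sigma\Big\|\hat f-\mu\sum_I\sigma_I\chi_I\Big\|^2\ge\frac{\mu^2}4\sum_I\|\chi_I\|^2 .\tag{12}$$

The bound $\mathcal R\ge cR_0$ is classical. Give all processors $p=1$ and $f=c_0h^\beta\sum_I\sigma_I\phi_I$, on cubes of side $h\asymp N^{-1/(2\beta+d)}$. Changing one sign gives $\mathsf H^2\le Cc_0^2Nh^{2\beta+d}$, and (12) applies.

It remains to consider $\varepsilon^2=R_1$ and $\varepsilon^2=\min\{R_2,R_3\}$. We may assume $\varepsilon^2\ge R_0$, and in both cases $\varepsilon^2\le R_2\le N^{-c}$. We shall choose scales with

$$h_\varepsilon\le h\le H,\qquad V(h,H)\ge\varepsilon^2 .\tag{13}$$

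Since $N\varepsilon^2h_\varepsilon^d\ge1$, these conditions imply

$$uH^d\le1,\qquad\frac{H^{2\beta}}{m\varepsilon^2}\le nH^{2\beta}h_\varepsilon^d\le H^{2\beta}\Big(\frac{h_\varepsilon}H\Big)^d\le h_\varepsilon^{\min\{2\beta,d\}}\le N^{-c}.\tag{14}$$

We then round $h$ and $H$ down to powers of two. This preserves $h\le H$ and $uH^d\le1$, and changes the other quantities by constant factors.

Let $A$ range over the dyadic cubes of side $H$, and $I$ over those of side $h$. Each $A$ contains $J=(H/h)^d$ cubes $I$. For $I\subset A$, put $\chi_I=\phi_I\phi_A$. By the choice of $\phi$, we have $\sum_I\chi_I^2=1$ on a set of measure at least $1/2$. A combination of the $\phi_I$, or of the $\chi_I$, with coefficients bounded by $h^\alpha$ has bounded $C^\alpha$ norm. The same holds for the $\phi_A$ with coefficients bounded by $H^\alpha$.

In each family below, the signs $\sigma=(\sigma_I)$ are common to all processors. Given $\sigma$, the processors draw their distributions independently from a prior on $\mathcal P$, under which

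$$\|f\|_\infty\le CH^\beta,\qquad Ef=-\mu\sum_I\sigma_I\chi_I,\qquad\mu\asymp c_0^2\varepsilon .\tag{15}$$

We shall show that changing one sign changes the law of one processor's data by

$$\mathsf H^2\le Cc_0^4/m .\tag{16}$$

For small $c_0$, (12) then gives $\max_\sigma E\|\hat f-Ef\|^2\ge\mu^2/8$. On the other hand, $E\|\bar f-Ef\|^2\le CH^{2\beta}/m$, which is negligible by (14). Hence $\mathcal R\ge c\varepsilon^2$.

*First family: the inputs carry no information on $\sigma$.* Let $\varepsilon^2=R_1$. Take $h=H=\varepsilon^{1/(\beta+\gamma)}$ if $\beta\le\gamma+d$. Otherwise take $h=h_\varepsilon$ and $H=h_\varepsilon^\theta$. In both cases $hH=h_\varepsilon^{1+\theta}$, so (13) holds by (11). Before rounding, we also have $h^\gamma H^\beta J^{-1/2}=\varepsilon$.

Consider the function

$$\Gamma(t_1,\dots,t_J)=\operatorname{Im}\prod_{k=1}^J\big(1+\mathrm i\,t_k/\sqrt J\big).$$

It is affine in each variable. On $[-2,2]^J$ it satisfies $|\Gamma|\le e^2$ and $|\partial_k\Gamma|\le e^2/\sqrt J$. Put $a=c_0h^\gamma$ and $b=c_0H^\beta$. Each processor draws independent uniform signs $\zeta_I$ and takes

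$$p=1+a\sum_I\zeta_I\phi_I,\qquad f=b\sum_A\phi_A\,\Gamma\Big(\big(\sigma_I(\zeta_I-a\phi_I)\big)_{I\subset A}\Big).$$

At most one $\phi_I$ is nonzero at any point. Thus $f$ is a combination of the $\phi_A$ with coefficients at most $e^2b$, and of the $\chi_I$ with coefficients at most $e^2ab/\sqrt J\le Cc_0^2h^\beta$. So the distribution belongs to $\mathcal P$ for small $c_0$. Taking the expectation in each variable of $\Gamma$ gives (15) with $\mu=ab/\sqrt J$.

Fix $I\subset A$ and condition on all $\zeta_{I'}$ with $I'\ne I$. We can write

$$p=p_0(1+a\zeta_I\phi_I),\qquad f=f_0+f_1\sigma_I(\zeta_I-a\phi_I),$$

where $p_0,f_0,f_1$ do not depend on $(\sigma_I,\zeta_I)$. Here $p_0$ is a density that equals one on $I$ and gives mass $H^d$ to $A$. Also $|f_0|\le e^2b$, and $f_1$ is supported in $A$ with $|f_1|\le e^2b/\sqrt J$. The construction rests on the identity

$$(1+a\zeta_I\phi_I)(\zeta_I-a\phi_I)=\zeta_I(1-a^2\phi_I^2).\tag{17}$$

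It shows that, relative to the distribution $(p_0,f_0)$, the $t$-th observation has density $1+\zeta_I(U_t+\sigma_IU_t')$, where

$$U_t=a\phi_I(x_t),\qquad U_t'=\mathbf 1_{\{t\le n\}}\frac{y_tf_1(x_t)\big(1-a^2\phi_I(x_t)^2\big)}{1+y_tf_0(x_t)} .$$

Lemma 9 applies with $E_t=\{x_t\in A\}$, because $uH^d\le1$. By convexity we may remove the conditioning, and we obtain

$$\mathsf H^2\le C(uh^da^2)\Big(\frac{nH^db^2}J\Big)=\frac{C\mu^2}{mV(h,H)}\le\frac{Cc_0^4}m .$$

This is (16). Hence $\mathcal R\ge cR_1$.

*Second family: the principal component is too weak to find.* Let $\varepsilon^2=\min\{R_2,R_3\}$, $h=h_\varepsilon$ and $H=H_\varepsilon$. By (11), $H\ge h_\varepsilon^\kappa$, condition (13) holds, and $B(h,H)\ge\varepsilon^2$. In particular, $h^\gamma H^\beta\ge\varepsilon$.

Put $b=c_0H^\beta$ and $a=c_0\varepsilon H^{-\beta}\le Cc_0h^\gamma$, and let $\Phi=\sum_I\sigma_I\phi_I$. Each processor draws independent uniform signs $\zeta_A$ and takes, on each cube $A$,

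$$p=1+a\zeta_A\Phi,\qquad f=b\phi_A(\zeta_A-a\Phi).\tag{18}$$

Since $ab\le Cc_0^2h^\beta$, this distribution belongs to $\mathcal P$, and (15) holds with $\mu=ab$. As in (17),

$$pf=\zeta_A\psi\ \text{ on }A,\qquad\text{where }\psi=b\phi_A(1-a^2\Phi^2).$$

The function $\psi$ does not depend on $\sigma$.

Fix $I\subset A$ and condition on the signs $\zeta_{A'}$ with $A'\ne A$. Take as reference the distribution with $p=1$ and $f=0$ on $A$, unchanged elsewhere. The $t$-th observation has relative density $1+\zeta_A(U_t+\sigma_IU_t')$, where

$$U_t=a\sum_{I'\subset A,\,I'\ne I}\sigma_{I'}\phi_{I'}(x_t)+\mathbf 1_{\{t\le n\}}y_t\psi(x_t),\qquad U_t'=a\phi_I(x_t).$$

Lemma 9 gives

$$\mathsf H^2\le C\big(uH^da^2+nH^db^2\big)uh^da^2=\frac{Cc_0^4}m\Big(\frac{\varepsilon^4}{B(h,H)^2}+\frac{\varepsilon^2}{V(h,H)}\Big)\le\frac{Cc_0^4}m .$$

This is (16). Hence $\mathcal R\ge c\min\{R_2,R_3\}$, and Theorem 1 is proved. ■

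**Proof of Corollary 2** We have $N=\mathcal N^{1+2\beta/d}$ and $R_0=\mathcal N^{-2\beta/d}$. Substitution shows that $R_1/R_0$, $R_2/R_0$ and $R_3/R_0$ are fixed positive powers of $\mathcal N^\theta/u$, $\mathcal N^\kappa/u$ and $u_3/u$, respectively. If $u\ge u_c$, then $\Psi=R_0$ and $u\ge\mathcal N^{\theta_0}$. If $u<u_c$, then $\Psi\ge(u_c/u)^cR_0$. Both assertions follow from Theorem 1. ■

**Proof of Theorem 3** For the upper bound, take $\varepsilon^2=\max\{R_0,R_2\}+u^{-2\beta/(d\theta_0)}$, which is at least $\Psi$. By Lemma 8, every critical index has $V(h,H)\le\varepsilon^2$. No spectral projection is needed, and (4) is then an average of local estimators.

The lower bounds of order $R_0$ follow from the classical family above, with two-point testing in the pointwise case. So let $\varepsilon^2=R_2\ge R_0$, $h=h_\varepsilon$ and $H=h_\varepsilon^\kappa$. Then (13) and (14) hold. Use the family (18), but now draw the signs $\sigma_I$ independently and uniformly as well.

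Fix $I\subset A$, and let $P_\pm^I$ be the law of one data set given $\sigma_I=\pm1$. Condition on the signs $\zeta_{A'}$ with $A'\ne A$. Condition also on the products $\zeta_{A'}\sigma_{I'}$ for all $I'\ne I$, where $A'$ is the cube containing $I'$. These variables are independent of $(\zeta_A,\sigma_I)$. On $A$ we have $p=p_0+a\zeta_A\sigma_I\phi_I$ and $pf=\zeta_A\psi$, with $p_0$ fixed. Lemma 9, with

$$U_t=\mathbf 1_{\{t\le n\}}y_t\psi(x_t)/p_0(x_t),\qquad U_t'=a\phi_I(x_t),$$

gives

$$\mathsf H^2(P_+^I,P_-^I)\le C(nH^db^2)(uh^da^2)\le Cc_0^4/m .\tag{19}$$

For the pointwise bound, choose $I$ and $x$ with $|\chi_I(x)|=1$. Let $\sigma_I$ be common to all processors, and let each processor draw all its other signs independently. By (19), the two values of $\sigma_I$ give laws of the full data within total variation $1/2$. The corresponding means of $\bar f(x)$ differ by $2\mu$, and its variance is negligible by (14). Two-point testing gives the bound $c\varepsilon^2$.

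For averaging estimators, give all processors the same random distribution $\rho$. Let $r$ be the resulting Bayes risk, which we may assume finite. Let $\mathcal A=m^{-1}\sum_j\mathcal A_j$, evaluated on a single data set, and put $f_*=E[\mathcal A\mid\rho]$. By independence of the processors given $\rho$, and by convexity,

$$r\ge E\|f_*-f\|^2+m^{-1}E\|\mathcal A-f_*\|^2 .$$

In particular, $E\|\mathcal A\|^2\le C(mr+H^{2\beta})$.

For $\chi_I\ne0$, put $Z_I=\langle\mathcal A,\chi_I\rangle/\|\chi_I\|$. The Cauchy–Schwarz inequality gives $(E\sigma_IZ_I)^2\le\mathsf H^2(P_+^I,P_-^I)\,EZ_I^2$. Since $E[\sigma_If]=-\mu\chi_I$, Bessel's inequality and (19) yield

$$\frac{\mu^2}2\le\sum_I\mu^2\|\chi_I\|^2\le2\sum_I(E\sigma_IZ_I)^2+2E\|f_*-f\|^2\le Cr+\frac{CH^{2\beta}}m .$$

By (14), $r\ge c\varepsilon^2$. Theorem 3 is proved. ■

**Proof of Corollary 4** When $u=n$, the ratio $R_3/R_0$ is a fixed positive power of $\mathcal N^{t}/n$, where

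$$t=\kappa-\min\{1,4\beta/d\}(\kappa-\tfrac12).$$

The ratios $R_1/R_0$ and $R_2/R_0$ are positive powers of $\mathcal N^\theta/n$ and $\mathcal N^\kappa/n$. Since $\theta_*=\max\{\theta,\min\{\kappa,t\}\}\ge\theta_0$ and $n=N/m$, the statements on rates follow from Theorems 1 and 3. Finally, $\theta<\kappa$ always holds, so $\theta_*<\kappa$ exactly when $\kappa>1/2$, that is, when $\gamma<\beta/2$. ■
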